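# Sampling Mixtures with the Vanilla Score: The Optimal Number of Langevin Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Koehler and Vuong showed that Langevin Monte Carlo (LMC), started from data and driven by an $L_2$-accurate score, samples mixtures of strongly log-concave distributions. Later work reduced the number of samples and the diffusion time to nearly optimal values, but left the number of LMC steps undetermined. We determine it up to logarithmic factors. For components of condition number $\kappa$ in dimension $d$, total variation error $\epsilon$ is reached in $\tilde O(\kappa^{4/3}d^{2/3}/\epsilon)$ steps. This bound is polylogarithmic in the number of components and does not depend on their weights or locations. We also construct a mixture on which LMC needs $\tilde\Omega(\kappa^{4/3}d^{2/3}/\epsilon)$ steps, for every step size, even with the exact score and exponentially many samples.

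## 1 Introduction

The score $\nabla\log\mu$ of a multimodal distribution carries almost no information about the weights of distant modes. A few samples from $\mu$ supply this information. Koehler and Vuong [KV24] proved that the two together suffice for generation: pick a sample at random, run LMC from it with an estimated score, and stop early. For a mixture of $K$ components, their running time is a polynomial whose degree is exponential in $K$. Koehler, Lee and Vuong [KLV25] and Huang, Mohanty, Rajaraman and Wu [HMRW24] replaced it by a fixed polynomial.

The cost of a generated sample is the number of LMC steps. The existing analyses bound it by comparing the whole path of LMC with the path of the diffusion, which requires at least order $d/\epsilon^2$ steps even for a Gaussian. In this work we compare LMC with a different process and obtain the optimal bound.

### 1.1 Our Results

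The setting is that of [KV24].

**Assumption 1.** The target on $\mathbb R^d$ is $\mu=\sum_{i=1}^Kp_i\mu_i$, where each $\mu_i=e^{-V_i}$ is a probability density with $V_i\in C^2$ and $0\prec\alpha I\preceq\nabla^2V_i\preceq\beta I$. We write $\kappa=\beta/\alpha$ and $\ell_K=\log(eK)$.

**Definition 1.** A fixed measurable function $s$ is an $\epsilon_{\rm score}$-accurate score if $\mathbb E_\mu|s-\nabla\log\mu|^2\le\epsilon_{\rm score}^2$.

Draw $M$ i.i.d. samples from $\mu$, let $X_0$ be uniform among them, and iterate
$$X_{n+1}=X_n+h\,s(X_n)+\sqrt{2h}\,Z_n$$
with independent $Z_n\sim N(0,I)$. Let $\hat\mu$ be the law of $X_N$ **conditional on the samples**.

**Theorem 1.** *There is a universal constant $C$ such that the following holds under Assumption 1. Let $\epsilon,\tau\in(0,1/2)$ and $\ell=\log(2d\kappa\ell_K/\epsilon)$, and set*
$$T=\frac{C\ell}{\alpha},\qquad N=\left\lceil\frac{C^2(\kappa\,\ell\,\ell_K)^{4/3}\,d^{2/3}}{\epsilon}\right\rceil,\qquad h=\frac TN .$$
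*Suppose that*
$$M\ge \frac{C(K+\log(1/\tau))}{\epsilon^2},\qquad \epsilon_{\rm score}\le\frac{\epsilon}{C\sqrt T}.$$
*Then $d_{TV}(\hat\mu,\mu)\le\epsilon$ with probability at least $1-\tau$ over the samples.*

**Remark 1.** The main improvement is in $N$. The discretization bounds of [KV24, KLV25] use Girsanov's theorem on the whole path, and [KLV25] also assumes a bound on the distance between component means. Consider a Gaussian with curvature $\beta$ in half the coordinates and $\alpha$ in the rest. The KL divergence between the two path laws has order $\beta^2Thd$, and $T\gtrsim1/\alpha$ is necessary. That method therefore cannot give fewer than order $\kappa^2d/\epsilon^2$ steps. Theorem 1 lowers all three exponents. It keeps the tolerance $\epsilon_{\rm score}\asymp\epsilon/\sqrt T$ that [KLV25] obtain in continuous time, and it assumes no regularity of $s$.

None of the three exponents can be lowered further.

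**Theorem 2.** *There are universal constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $4\le\kappa\le d^{1/20}$. Some $\mu$ satisfying Assumption 1 with $K\le3\kappa^{1/3}d^{1/6}\log d$ has the following property. For every $h>0$, $M\le e^{d/10}$ and $\epsilon\in[d^{-1/20},c]$, if LMC with the exact score satisfies $\mathbb E\,d_{TV}(\hat\mu,\mu)\le\epsilon$, then*
$$N\ge\frac{\kappa^{4/3}d^{2/3}}{\epsilon\log^5d}.$$

### 1.2 Further Discussion

**Related theoretical work.** The closest result is [KLV25]. It uses a higher-order spectral gap to show that $O(K\log(K/\tau)/\epsilon^2)$ samples suffice, and it covers more general components than ours. For Glauber dynamics, Gay, He, Kocurek and O'Donnell [GHKO25] obtained the optimal sample size by an entropic version of the argument in [HMRW24]. Our bound on $M$ adapts their idea. Cao, Chen, Sridharan and Wu [CCSW26] showed that the method can fail if $s$ is fitted to the initialization samples, which is why $s$ is fixed in Definition 1.

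For a single strongly log-concave distribution and exact scores, Pedrotti and Whalley [PW26] proved a Wasserstein mixing time of $\tilde O(\kappa\sqrt d/\epsilon)$. That result does not apply to mixtures, whose potentials need not be convex or have a Lipschitz gradient.

**Origins of the tools.** First-order expansions of the invariant law of LMC for smooth potentials are classical [TT90, LM13]. Measuring score error along a stationary chain comes from [KV24, KLV25]. Cosine perturbations of a Gaussian were used for lower bounds in [CLA+21, CCLZ26]. Other borrowed steps are credited where they occur.

**Questions for future work.** The mixture in Theorem 2 has polynomially many components. For bounded $K$, our arguments only place the optimal exponent of $d$ between $1/2$ and $2/3$. The lower bound also concerns only LMC with a constant step size, and other algorithms using the same score may be faster.

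## 2 Technical Overview

**Notation.** We write $a\lesssim b$ for inequality up to a universal constant. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is its $L_p$ norm under $\mu$ or the ambient probability. For a measure $\nu$ and a kernel $R$, the joint law of one transition is $\nu\otimes R$. For finite measures, $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$.

**Langevin dynamics.** Write $\mu=e^{-V}$ and $L=\Delta-\nabla V\cdot\nabla$. Let $P_t=e^{tL}$, acting coordinatewise on vector fields. The stationary diffusion is
$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t,\qquad Y_0\sim\mu.$$
The LMC kernel is $Q_s$, and $Q$ is the LMC kernel with the exact score.

A function is *tame* if it is smooth and it and all its derivatives grow at most polynomially. We call $\mu$ *regular* if $V$ is tame, $\nabla V$ grows at most linearly, and $\mu$ has all moments. Mollification reduces Theorem 1 to this case.

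### 2.1 Proof sketch

Take $\beta=1$ and ignore logarithms.

**The bias of LMC.** To first order, LMC reweights $\mu$ by $e^{-hU/2}$, where
$$U=\Delta V-\tfrac12|\nabla V|^2 .$$
On component $i$, the function $U$ is within $\sqrt d$ of half the Fisher information of $\mu_i$. These values can differ by order $d$ between components. However, the reweighting only matters between regions that exchange mass before time $T$.

**The exponent $2/3$.** We show that overlapping components have Fisher informations within $\sqrt d$ of each other. Applying this after Gaussian smoothing at scale $\sigma$ splits $U$ into two parts. One has size $\sqrt d+\sigma^2d$, and causes error $h$ times its size. The other has gradient $\sqrt d/\sigma$. It acts like a score error and costs $h\sqrt{Td}/\sigma$. The best $\sigma$ gives error $hT^{1/3}d^{2/3}$.

**Mixing from data.** We make this rigorous by constructing an exactly stationary chain close to LMC. Its transitions dominate a constant fraction of those of the diffusion, so it inherits entropy decay within each component. The samples control the entropy between components.

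**The lower bound.** We use a sequence of overlapping components along which the Fisher information changes by $\kappa^{1/3}d^{2/3}$. The dynamics traverse the sequence in time about $\kappa$, so the reweighting takes effect before LMC can be stopped.

### 2.2 Technical ingredient: a stationary chain close to LMC

The next theorem needs neither convexity nor a functional inequality.

**Theorem 3.** *Let $\mu$ be regular. Suppose that tame functions $g,\tilde g$ satisfy*
$$\|\nabla^2V\|_6,\ \|U-g\|_6\le\Lambda,\qquad \|\nabla g\|_6,\ \|\nabla\tilde g\|_6\le\Lambda^{3/2},\qquad\|Lg\|_2\le\Lambda^2,$$
$$\sup|\tilde g|\le\Lambda_0,\qquad\|\nabla g-\nabla\tilde g\|_2\le\Lambda_1 .$$
*Let $h(\Lambda+\Lambda_0)\le1/10$ and $\zeta^2=h^4\Lambda^4+h^3\Lambda_1^2$. Then there is a Markov kernel $\tilde Q$, with a positive density and a stationary law $\pi$, such that:*

- (a) $\mu/3\le\pi\le3\mu$ *and* $\pi\otimes\tilde Q\ge\frac13\,\mu\otimes P_h$;
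- (b) $H^2(\pi\otimes\tilde Q,\pi\otimes Q)\lesssim\zeta^2$;
- (c) $d_{TV}(\pi,\mu)\lesssim h(\Lambda+\Lambda_0)+\zeta^2$;
- (d) $\mathrm{KL}(\pi\otimes\tilde Q\,\|\,\pi\times\pi)\lesssim1+\mathrm{KL}(\mu\otimes P_h\,\|\,\mu\times\mu)$.

## A Organization of Appendix

Appendix B collects general tools. Appendix C verifies the hypotheses of Theorem 3 for mixtures, and Appendix D proves Theorem 3. Appendix E deduces Theorem 1. Appendix F proves Theorem 2 and can be read independently.

## B Preliminaries

In this appendix $\mu$ is regular. We use the following known facts; see [BGL14] for the first two.

**The generator.** The operator $L$ is essentially self-adjoint on $C_c^\infty$. Hence every smooth $f$ with $f,Lf\in L_2(\mu)$ lies in its domain, and $\|\nabla f\|_2^2=-\langle f,Lf\rangle$. We have $L\nabla f=\nabla Lf+\nabla^2V\,\nabla f$. For tame $f$, Bochner's identity reads
$$\|Lf\|_2^2=\|\nabla^2f\|_2^2+\mathbb E_\mu[\nabla f^\top\nabla^2V\,\nabla f].\tag{1}$$

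**Log-concavity.** An $\alpha$-strongly log-concave law $e^{-W}$ satisfies the log-Sobolev inequality $\mathrm{Ent}\,f\le\frac1{2\alpha}\mathbb E[|\nabla f|^2/f]$ and the Brascamp–Lieb inequality $\mathrm{Var}\,f\le\mathbb E[\nabla f^\top(\nabla^2W)^{-1}\nabla f]$. Its Gaussian convolutions are strongly log-concave. Under a Poincaré inequality with constant 1, every 1-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>Cu)\le Ce^{-u}$.

**Spectral multipliers** ([Cow83]; see also [CD17]). If $m$ is bounded and holomorphic on $\{|\arg z|<\pi/3\}$ and continuous at $0$, then
$$\|m(-hL)f\|_4\lesssim\sup|m|\cdot\|f\|_4 .\tag{2}$$
The constant is the same for all symmetric Markov semigroups.

The first lemma is the time-reversal argument of [LZ88].

**Lemma 1.** *For tame scalar or vector-valued $F$ and $2\le p\le6$, we have $\|F(Y_t)-F(Y_0)\|_p\lesssim\sqrt t\,\|\nabla F\|_p$.*

*Proof.* By reversibility, the two variables $\pm(F(Y_t)-F(Y_0))-\int_0^tLF(Y_a)\,da$ have the same law. The first equals $\sqrt2\int_0^t\nabla F(Y_a)\,dB_a$. Subtract them and apply the Burkholder–Davis–Gundy (BDG) inequality, whose Hilbert space constant is dimension-free. ∎

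**Lemma 2.** *If $\|\nabla^2V\|_6\le\Lambda$ and $f\in L_6$ is smooth with $Lf\in L_2$, then*
$$\|\nabla f\|_3^2\lesssim\|f\|_6\|Lf\|_2+\Lambda\|f\|_6^2.$$

*Proof.* Let $f\in C_c^\infty$ and $x=\|\nabla f\|_3$. Integrating by parts against $|\nabla f|\nabla f$ and using Hölder's inequality gives $x^3\le\|f\|_6\,x\,(\|Lf\|_2+\|\nabla^2f\|_2)$. By (1), $\|\nabla^2f\|_2\le\|Lf\|_2+\sqrt\Lambda\,x$. Solving for $x$ proves the claim.

For general $f$, apply this to $\chi(\cdot/R)f$, with $\chi$ a smooth cutoff. Since $\nabla V$ grows at most linearly, $L(\chi(\cdot/R)f)\to Lf$ in $L_2$. Conclude by Fatou's lemma. ∎

The next lemma is a form of the subadditivity of squared Hellinger distance [Jay09].

**Lemma 3.** *Let $R,R'$ be kernels with positive densities. If $\pi R=\pi$ and $H^2(\pi\otimes R,\pi\otimes R')\le\gamma$, then $\mathbb E_{x\sim\pi}\,d_{TV}(\delta_xR^N,\delta_xR'^N)\lesssim\sqrt{N\gamma}$.*

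*Proof.* We may assume $N\gamma\le1$. Run the $R$-chain from $\pi$. Let $\rho_n$ be the density ratio $R'/R$ at step $n$, and let $\bar\rho_n$ be $\rho_n$ clipped to $[1/2,2]$. Each of
$$\mathbf 1\{\rho_n<1/2\},\qquad|\log\bar\rho_n-(\rho_n-1)|,\qquad(\log\bar\rho_n)^2$$
is $O((\sqrt{\rho_n}-1)^2)$, and so has expectation $O(\gamma)$. The distance between the two path laws is
$$\mathbb E\Big(1-\prod_n\rho_n\Big)_+\le O(N\gamma)+\mathbb E\Big|\sum_n\log\bar\rho_n\Big| .$$
Since $\rho_n-1$ has conditional mean zero, the conditional means in the last sum contribute $O(N\gamma)$. The remaining martingale contributes $O(\sqrt{N\gamma})$. Both chains have the same initial law, so the distance between path laws bounds the quantity in the lemma. ∎

## C Structure of the Mixture Potential

Here $\beta=1$ and $\lambda=\ell_K\sqrt d$.

**Lemma 4.** *Let $e^{-W}$ be a probability density with $\nabla^2W\preceq I$. Let $-I\preceq\nabla^2F\preceq I$ and $0<t\le1/2$. With probability at least $1-2e^{-u}$ under $e^{-W}$,*
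$$|\Delta F-\nabla W\cdot\nabla F|\le t\big(\tfrac12|\nabla F|^2+d\big)+u/t .$$

*Proof.* The maps $x\mapsto x\pm t\nabla F(x)$ are diffeomorphisms, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Changing variables gives
$$1=\int e^{-W(x\pm t\nabla F)}\det(I\pm t\nabla^2F)\,dx\ge\mathbb E\exp\Big(\pm t(\Delta F-\nabla W\cdot\nabla F)-\tfrac{t^2}2|\nabla F|^2-t^2d\Big).$$
Apply Markov's inequality. ∎

**Lemma 5.** *Let $X\sim\sum_{i=1}^Kp_ie^{-W_i}$, where each $e^{-W_i}$ is a strongly log-concave density with Hessian $\nabla^2W_i$ bounded above by the identity. Given $X$, draw labels $I,J$ independently from the posterior. Let $m_i=\int|\nabla W_i|^2e^{-W_i}$. Then each of*
$$|\nabla W_I(X)-\nabla W_J(X)|^2,\quad|\nabla W_I(X)|^2-m_I,\quad\Delta W_I(X)-m_I,\quad m_I-m_J$$
*has $L_6$ norm $O(\lambda)$.*

*Proof.* Let $u\ge1$, $v=u+\log K$ and $L_i=\Delta-\nabla W_i\cdot\nabla$. Under component $i$, apply Lemma 4 at level $v$ to the $2K$ functions $W_i-W_j$ and $(W_i+W_j)/2$, with both $t=1/2$ and $t=1/(2\sqrt d)$. With probability at least $1-16e^{-u}$, all these inequalities hold at both $(X,I)$ and $(X,J)$. We work on this event.

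Taking $F=W_I$ and $t=1/2$, and using $\Delta W_I\le d$, gives $|\nabla W_I|^2\le2d+3v$. The same holds for $J$. The second value of $t$ then gives $|L_IF|+|L_JF|\lesssim v\sqrt d$ for $F=W_I\pm W_J$, and $|L_IW_I|\lesssim v\sqrt d$. Since $(L_J-L_I)F=(\nabla W_I-\nabla W_J)\cdot\nabla F$, we obtain
$$|\nabla W_I-\nabla W_J|^2+\big||\nabla W_I|^2-|\nabla W_J|^2\big|+\big|\Delta W_I-|\nabla W_I|^2\big|\lesssim v\sqrt d .$$

It remains to compare $|\nabla W_i|^2$ with $m_i=\int\Delta W_i\,e^{-W_i}\le d$. We use Brascamp–Lieb, as in [LST20]. It shows that the law of $\nabla W_i$ under $e^{-W_i}$ has Poincaré constant at most 1. Thus $\big||\nabla W_I|-\sqrt{m_I}\big|\lesssim u$ outside a further event of probability $O(e^{-u})$, and then
$$\big||\nabla W_I|^2-m_I\big|\lesssim\min\{u\sqrt{d+v},\,d+v\}\lesssim v\sqrt d .$$
The same holds for $J$. All four variables are therefore $O(u\lambda)$ with probability $1-O(e^{-u})$. Integrate the tails. ∎

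**Proposition 6.** *Let $\mu$ be regular and satisfy Assumption 1. For every $\sigma\ge d^{-1/4}$, the hypotheses of Theorem 3 hold with*
$$\Lambda=O(\lambda),\qquad\Lambda_0=2\ell_K\sigma^2d,\qquad\Lambda_1=O(\lambda/\sigma).$$

*Proof.* **The Hessian and $U$.** Apply Lemma 5 to $\mu$, and let $\Sigma=\mathrm{Cov}(\nabla V_I\mid X)$. Differentiation gives
$$\nabla V=\mathbb E[\nabla V_I\mid X],\qquad\nabla^2V=\mathbb E[\nabla^2V_I\mid X]-\Sigma,$$
$$U=\mathbb E\big[\Delta V_I-\tfrac12|\nabla V_I|^2\mid X\big]-\tfrac12\mathrm{tr}\,\Sigma .$$
Also $|\Sigma|\le\mathrm{tr}\,\Sigma=\frac12\mathbb E[|\nabla V_I-\nabla V_J|^2\mid X]$. Hence $\nabla^2V$ is bounded above by the identity, and
$$\|\nabla^2V\|_6\lesssim\lambda,\qquad\|U(X)-m_I/2\|_6\lesssim\lambda.\tag{3}$$

**Smoothing.** Let $Z$ be an independent standard Gaussian and $X'=X+\sigma Z$. Let $e^{-W_i}=\mu_i*N(0,\sigma^2I_d)$, with Fisher information $m_i^\sigma$. Within component $i$,
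$$\nabla W_i(X')=\mathbb E[\nabla V_i(X)\mid X'],\qquad\nabla^2W_i(X')\preceq\mathbb E[\nabla^2V_i(X)\mid X'].$$
So Lemma 5 applies to the smoothed mixture. Conditional expectation minimizes squared error, so
$$0\le m_i-m_i^\sigma\le\mathbb E|\nabla V_i(X)-\nabla V_i(X')|^2\le\sigma^2d.\tag{4}$$

Define $G(y)=\mathbb E[m_I^\sigma\mid X'=y]$ and $g_\sigma(x)=\frac12\mathbb E\,G(x+\sigma Z)$. The function $G$ is bounded, so $g_\sigma$ is tame. By Lemma 5, $D=G(X')-m_I^\sigma$ satisfies $\|D\|_6\lesssim\lambda$. With $(X,I)$ held fixed,
$$2g_\sigma(X)-m_I^\sigma=\mathbb E_ZD,\quad2\sigma\nabla g_\sigma(X)=\mathbb E_Z[DZ],\quad2\sigma^2\nabla^2g_\sigma(X)=\mathbb E_Z[D(ZZ^\top-I_d)].$$
By Bessel's inequality, each right side has norm at most $(2\,\mathbb E_ZD^2)^{1/2}$. Therefore
$$\|g_\sigma(X)-m_I^\sigma/2\|_6+\sigma\|\nabla g_\sigma\|_6+\sigma^2\|\nabla^2g_\sigma\|_6\lesssim\lambda.\tag{5}$$

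**Choice of $g$ and $\tilde g$.** Let $\sigma_0=d^{-1/4}$ and $g=g_{\sigma_0}$. The hypotheses on $g$ follow from (3)–(5), together with $\|Lg\|_2^2\le\|\nabla^2g\|_2^2+\|\nabla g\|_2^2$ from (1).

Let $z=g-g_\sigma$ and $b=\ell_K\sigma^2d=\lambda\sigma^2/\sigma_0^2$. By (4) and (5), $|z(X)|$ is at most $b/2$ plus a variable of $L_2$ norm $O(\lambda)$. Thus $\mu(|z|>b)\lesssim(\sigma_0/\sigma)^4$. Choose a tame $\chi$ equal to the identity on $[-b,b]$, with $|\chi|\le2b$ and $0\le\chi'\le1$. Set $\tilde g=\chi(z)$. Then $\|\nabla\tilde g\|_6\lesssim\lambda/\sigma_0\le\lambda^{3/2}$, and
$$\|\nabla g-\nabla\tilde g\|_2\le\|\nabla g_\sigma\|_2+\|\nabla z\|_4\,\mu(|z|>b)^{1/4}\lesssim\lambda/\sigma.\qquad∎$$

## D Construction of the Stationary Chain

We prove Theorem 3. Write $\eta=h\Lambda\le1/10$. The plan is to reweight the stationary diffusion path on $[0,h]$ so that it is close to an LMC step and its two endpoints have the same law.

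### D.1 The mean drift error is almost a gradient

Let $F_t=\int_0^t(P_aU-g)\,da$.

**Lemma 7.** *For $0\le t\le h$, we have $\|\partial_tF_t\|_6\lesssim\Lambda$ and*
$$(I-P_t)\nabla V=-t\nabla g-\nabla F_t+E_t,\qquad\|E_t\|_2\lesssim\eta^2/\sqrt h .$$

*Proof.* By Lemma 1,
$$\|P_tU-g\|_6\le\|U-g\|_6+\|P_tg-g\|_6\lesssim\Lambda+\sqrt h\,\Lambda^{3/2}\lesssim\Lambda.$$
So $\|F_t\|_6\lesssim\eta$. Also $LF_t=P_tU-U-tLg$ has $L_2$ norm $O(\Lambda)$. Lemma 2 gives $\|\nabla F_t\|_3\lesssim\eta/\sqrt h$. The function $A_t=tg+F_t=\int_0^tP_aU\,da$ therefore satisfies $\|\nabla A_t\|_3\lesssim\eta/\sqrt h$.

Define $E_t=(I-P_t)\nabla V+\nabla A_t$. Since $U$ and $\nabla V$ are tame, they lie in the domain of every power of $L$. Hence $E_t$ is smooth in space, and is $C^1$ in $t$ as an element of $L_2$. Using $L\nabla V=\nabla U$ and $LA_t=P_tU-U$, we get
$$LE_t=-LP_t\nabla V+\nabla P_tU+\nabla^2V\,\nabla A_t=\partial_tE_t+\nabla^2V\,\nabla A_t .$$
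The right side is in $L_2$, so $\langle E_t,LE_t\rangle\le0$. It follows that
$$\tfrac12\partial_t\|E_t\|_2^2\le\|E_t\|_2\,\|\nabla^2V\|_6\,\|\nabla A_t\|_3.$$
Integrate from $E_0=0$. ∎

### D.2 A signed weight with equal endpoint laws

Set
$$D_t=\nabla V(Y_t)-\nabla V(Y_0),\qquad\mathcal M_t=\tfrac1{\sqrt2}\int_0^tD_a\cdot dB_a,\qquad\mathcal E_t=e^{\mathcal M_t-\langle\mathcal M\rangle_t/2}.$$
Neither the diffusion nor the process with frozen drift $-\nabla V(Y_0)$ explodes. So Girsanov's theorem applies: $\mathcal E$ is a martingale, and weighting by $\mathcal E_h$ turns the transition $Y_0\to Y_h$ into $Q$. Lemma 1 and BDG give
$$\|D_t\|_4\lesssim\sqrt h\,\Lambda,\qquad\mathbb E\sup_{t\le h}\mathcal M_t^4+\mathbb E\langle\mathcal M\rangle_h^2\lesssim\eta^4.\tag{6}$$

Let $r_0=e^{-h\tilde g/2}$. It takes values in $[0.9,1.1]$, and $\|\nabla r_0\|_4\lesssim\eta/\sqrt h$. Define
$$\phi_t=\frac{2t}h\,r_0-r_0F_t,\qquad v_t(y)=\mathbb E[r_0(Y_0)D_t\mid Y_t=y]-\nabla\phi_t(y).$$
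Reversibility gives $\mathbb E[D_t\mid Y_t]=(I-P_t)\nabla V(Y_t)$. By Lemma 7,
$$v_t=-t\,r_0(\nabla g-\nabla\tilde g)+r_0E_t+F_t\nabla r_0+\mathbb E\big[(r_0(Y_0)-r_0(Y_t))D_t\mid Y_t=\cdot\,\big].$$
The first term has $L_2$ norm $O(h\Lambda_1)$. The other three have $L_2$ norm $O(\eta^2/\sqrt h)$, by Lemmas 1 and 7 and Hölder's inequality. Thus
$$\mathcal R=\tfrac1{\sqrt2}\int_0^hv_t(Y_t)\cdot dB_t\quad\text{satisfies}\quad\mathbb E\mathcal R^2\lesssim\zeta^2.\tag{7}$$

For $a\in[0,1]$, define
$$m_a(z)=\frac{1-e^{-az}}{1-e^{-z}},\qquad m_*(z)=\frac{2\int_0^1m_a(z)\,da-1}{1-e^{-z}}.$$
On the sector in (2) we have $|1-e^{-z}|\gtrsim\min(|z|,1)$, and $m_a(z)=a+O(|z|)$ near zero. So these functions are uniformly bounded there. Put
$$r=\int_0^hm_{1-t/h}(-hL)\,\partial_t\phi_t\,dt,\qquad\text{so that}\qquad(I-P_h)r=\int_0^h(I-P_{h-t})\,\partial_t\phi_t\,dt.\tag{8}$$
The difference $u=r-r_0$ equals
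$$m_*(-hL)(I-P_h)r_0-\int_0^hm_{1-t/h}(-hL)(r_0\,\partial_tF_t)\,dt .$$
By (2) and Lemmas 1 and 7,
$$\|u\|_4\lesssim\eta.\tag{9}$$

Our signed weight is
$$W=r(Y_0)+r_0(Y_0)\mathcal M_h-\mathcal R .$$
The last two terms are martingale increments, so $\mathbb E[W\mid Y_0]=r(Y_0)$. For the other endpoint, take $f\in C_c^\infty$ and write
$$f(Y_h)=P_hf(Y_0)+\sqrt2\int_0^h\nabla P_{h-t}f(Y_t)\cdot dB_t .$$
The Itô isometry and the definition of $v_t$ give the first equality below. The others follow from integration by parts, $\phi_0=0$, and (8):
$$\begin{aligned}\mathbb E[Wf(Y_h)]&=\langle r,P_hf\rangle+\int_0^h\langle\nabla\phi_t,\nabla P_{h-t}f\rangle\,dt\\&=\langle r,P_hf\rangle+\int_0^h\langle\phi_t,\partial_t(P_{h-t}f-f)\rangle\,dt\\&=\langle r,P_hf\rangle+\int_0^h\langle\partial_t\phi_t,(I-P_{h-t})f\rangle\,dt=\langle r,f\rangle .\end{aligned}$$
Hence $\mathbb E[W\mid Y_h]=r(Y_h)$.

### D.3 Making the weight positive

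Let $\bar W$ be $W$ clipped to $[1/2,3/2]$. Since $r_0\in[0.9,1.1]$, we have $|W-\bar W|\lesssim u(Y_0)^4+\mathcal M_h^4+\mathcal R^2$. By (6), (7) and (9), $\mathbb E|W-\bar W|\lesssim\zeta^2$.

Let $\Gamma$ be the law of $(Y_0,Y_h)$ weighted by $\bar W$. Its marginals are $a_0\mu$ and $a_1\mu$, where $a_j\in[1/2,3/2]$ and $\|a_j-r\|_1\lesssim\zeta^2$. To make them equal, let
$$\gamma=\int(a_1-a_0)_+\,d\mu\lesssim\zeta^2,\qquad z(x,y)=\gamma^{-1}(a_1-a_0)_+(x)\,(a_0-a_1)_+(y),$$
with $z=0$ if $\gamma=0$. Both marginals of $\Gamma+z\,(\mu\times\mu)$ equal $a\mu$, where $a=\max(a_0,a_1)$. Normalizing this measure defines $\pi\otimes\tilde Q$. The normalizing constant lies in $[1/2,3/2]$, which proves (a). Part (c) follows from
$$\|a-1\|_1\le\|a-r\|_1+\|u\|_1+\|r_0-1\|_1 .$$

For (b), the added measure has mass $O(\zeta^2)$. By the triangle and data processing inequalities, it suffices to show
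$$\mathbb E\Big(\sqrt{\bar W}-\sqrt{a(Y_0)\mathcal E_h}\Big)^2\lesssim\zeta^2.\tag{10}$$
Let $\varsigma$ be the first time that $|\mathcal M_t|$ or $\langle\mathcal M\rangle_t$ reaches $0.1$. The event
$$\mathcal G=\{\varsigma>h,\ |u(Y_0)|\le0.1,\ |\mathcal R|\le0.1\}$$
has probability $1-O(\zeta^2)$. Optional stopping gives $\mathbb E[\mathcal E_h;\varsigma\le h]\le e^{0.1}\,\mathbb P(\varsigma\le h)$, and $\mathcal E_h\le e^{0.1}$ when $\varsigma>h$. So $\mathcal G^c$ contributes $O(\zeta^2)$ to (10).

On $\mathcal G$ we have $\bar W=W$ and
$$|W-r(Y_0)\mathcal E_h|\lesssim\mathcal M_h^2+\langle\mathcal M\rangle_h+|u(Y_0)\mathcal M_h|+|\mathcal R| .$$
The right side has second moment $O(\zeta^2)$. On $\mathcal G$ we also have $|a-r|^2\lesssim|a-r|$ at $Y_0$, so replacing $r$ by $a$ costs $O(\zeta^2)$. Since $\bar W\ge1/2$, this proves (10).

For (d), let $k$ be the density of $\mu\otimes P_h$ with respect to $\mu\times\mu$, and let $\Psi(x)=x\log(1+x)$. The density of $\pi\otimes\tilde Q$ with respect to $\pi\times\pi$ is $O(k+z)$. So the left side of (d) is $O\big(\int(\Psi(k)+\Psi(z))\,d(\mu\times\mu)\big)$. Finally, $\Psi(k)\le k\log k+1$, and $\int\Psi(z)\le\gamma\log(1+1/\gamma)\le1$. ∎

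## E Analysis of LMC with Approximate Score

### E.1 Mixing of the stationary chain from samples

The next lemma combines the entropy decomposition of [HMRW24, GHKO25] with the Holley–Stroock comparison argument.

**Lemma 8.** *Let $\mu$ satisfy Assumption 1, let $\alpha h\le1/2$, and let $\pi,\tilde Q$ be as in Theorem 3. Let $\rho_n=\frac1M\sum_j\delta_{x_j}\tilde Q^n$, where the $x_j$ are i.i.d. from $\pi$. Then for $N\ge1$,*
$$\mathbb E\,\mathrm{KL}(\rho_N\|\pi)\le K/M+2e^{-\alpha Nh/9}\,\mathrm{KL}(\pi\otimes\tilde Q\,\|\,\pi\times\pi).$$

*Proof.* Let $\Phi(x,y)=x\log(x/y)-x+y\ge0$. For a finite measure $\nu$, put $\mathrm{Ent}_\nu f=\inf_{c>0}\int\Phi(f,c)\,d\nu$. This quantity is monotone and homogeneous in $\nu$.

Let $f$ and $f'$ be the densities of $\rho_n$ and $\rho_{n+1}$ with respect to $\pi$, and set $\mathcal D=\mathrm{Ent}_\mu f-\mathrm{Ent}_\mu P_hf$. By (a), and because conditional expectation minimizes the expected value of $\Phi$,
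$$\mathrm{Ent}_\pi f-\mathrm{Ent}_\pi f'=\int\Phi(f(x),f'(y))\,d(\pi\otimes\tilde Q)\ge\frac13\int\Phi(f(x),P_hf(y))\,d(\mu\otimes P_h)=\frac{\mathcal D}3 .$$

Let $w_i=p_i\mu_i/\mu$ and $w_i^t=P_tw_i$, so that $\sum_iw_i^t=1$. Since $\langle w_i^t,f\rangle=\langle w_i,P_tf\rangle$, the chain rule gives
$$\sum_i\mathrm{Ent}_{w_i^t\mu}f=\mathrm{Ent}_\mu f-\mathrm{Ent}_\mu P_tf+\sum_i\mathrm{Ent}_{w_i\mu}P_tf .$$
By the log-Sobolev inequalities of the components, the last sum is at most $-\frac1{2\alpha}\partial_t\mathrm{Ent}_\mu P_tf$. The average of the left side over $t\in[0,h]$ is therefore at most $\mathcal D+\mathcal D/(2\alpha h)\le\mathcal D/(\alpha h)$.

The chain rule under $\pi$ reads
$$\mathrm{Ent}_\pi f=\sum_i\mathrm{Ent}_{w_i^t\pi}f+\mathrm{KL}(\hat q\|q),\qquad\hat q_i=\int w_i^t\,d\rho_n,\quad q_i=\int w_i^t\,d\pi .$$
By stationarity, $\hat q_i$ is an average of $M$ independent $[0,1]$-valued variables with mean $q_i$. Thus $\mathbb E\,\mathrm{KL}(\hat q\|q)\le\sum_i\mathrm{Var}(\hat q_i)/q_i\le K/M$.

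Write $e_n=\mathbb E\,\mathrm{KL}(\rho_n\|\pi)$. Combining these estimates with $\pi\le3\mu$ gives
$$e_n\le\frac9{\alpha h}(e_n-e_{n+1})+\frac KM .$$
By convexity, $e_1\le\mathrm{KL}(\pi\otimes\tilde Q\,\|\,\pi\times\pi)$. Iterating proves the lemma. ∎

### E.2 Proof of the main theorem

**Theorem 4.** *Under Assumption 1, let $T=Nh$ with $\beta h\le1\le\beta T$. Then*
$$\mathbb E\,d_{TV}(\hat\mu,\mu)\lesssim\sqrt{\frac KM}+\sqrt T\,\epsilon_{\rm score}+\beta h(\beta T)^{1/3}d^{2/3}\ell_K^{4/3}+e^{-\alpha T/18}\sqrt{d\log\frac e{\alpha h}+\ell_K}.$$

*Proof.* Rescale space so that $\beta=1$. Convolving each $V_i$ with a symmetric smooth bump of shrinking radius, and renormalizing, preserves Assumption 1 and makes $\mu$ regular. Under this approximation $V_i$ and $\nabla V_i$ converge uniformly. Hence the ratio of the mixture densities tends uniformly to 1, and the scores converge in $L_2(\mu)$. Both sides of the claim pass to the limit, so we may assume $\mu$ is regular.

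Let $\xi=hT^{1/3}d^{2/3}\ell_K^{4/3}$. We may assume $\xi$ is below a small constant, since the claim is otherwise trivial. Apply Proposition 6 with $\sigma=(T/d)^{1/6}$. Then
$$h(\Lambda+\Lambda_0)\lesssim\xi,\qquad\sqrt N\,\zeta\lesssim\sqrt T\,h^{3/2}\lambda^2+\sqrt T\,h\lambda/\sigma\lesssim\xi^{3/2}+\xi\lesssim\xi .$$
Theorem 3 provides $\pi$ and $\tilde Q$ with $d_{TV}(\pi,\mu)\lesssim\xi$.

Couple each sample from $\mu$ optimally with a sample from $\pi$. The expected fraction of samples that change is $d_{TV}(\pi,\mu)$. With $\rho_N$ as in Lemma 8, it follows that
$$\mathbb E\,d_{TV}(\hat\mu,\mu)\le2d_{TV}(\pi,\mu)+\mathbb E_{x\sim\pi}\,d_{TV}(\delta_xQ_s^N,\delta_x\tilde Q^N)+\mathbb E\,d_{TV}(\rho_N,\pi).$$

For the second term, the KL divergence between Gaussians and $\pi\le3\mu$ give $H^2(\pi\otimes Q,\pi\otimes Q_s)\le\frac34h\,\epsilon_{\rm score}^2$. By (b) and Lemma 3, this term is $O(\xi+\sqrt T\,\epsilon_{\rm score})$.

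For the third term, note three bounds:

- By (6), $\mathrm{KL}(\mu\otimes P_h\|\mu\otimes Q)\le\frac12\mathbb E\langle\mathcal M\rangle_h\lesssim1$.
- The density of $Q$ is at most $(4\pi h)^{-d/2}$.
- Each component has covariance at most $I/\alpha$, so $\mu$ has differential entropy at most $\log K+\frac d2\log(2\pi e/\alpha)$.

Together they give $\mathrm{KL}(\mu\otimes P_h\|\mu\times\mu)\lesssim d\log(e/(\alpha h))+\ell_K$. Now use (d), Lemma 8 and Pinsker's inequality. ∎

*Proof of Theorem 1.* With the stated parameters, the first three terms in Theorem 4 are at most $C^{-1/2}\epsilon$, $C^{-1}\epsilon$ and $C^{-2/3}\epsilon$. The fourth is $O\big(e^{-C\ell/18}\sqrt{d(\ell+\log C)+\ell_K}\big)$. For large $C$, this gives $\mathbb E\,d_{TV}(\hat\mu,\mu)\le\epsilon/2$. Changing one sample changes $d_{TV}(\hat\mu,\mu)$ by at most $1/M$. McDiarmid's inequality bounds the failure probability by $e^{-M\epsilon^2/2}\le\tau$. ∎

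## F Lower Bound

We prove Theorem 2. Notation in this appendix is local, and $o(\cdot)$ refers to $d\to\infty$, uniformly over the allowed parameters.

### F.1 The mixture

Set
$$n=\lfloor d/3\rfloor,\quad\ell=\log n,\quad\Theta=\kappa^{1/3}n^{1/6},\quad\omega^2=\frac{\sqrt n}{8\Theta},\quad R=\frac\Theta{\ell^2},\quad b=\frac{R^2}{R^2+1}.$$
On $\mathbb R^n$ let $S(x)=\sqrt{2/n}\,\sum_k\cos(\omega x_k)$. With $\mathcal T=(\Theta+\ell^{-1}\mathbb Z)\cap[0,2\Theta]$, define
$$\nu(x)\propto\sum_{\theta\in\mathcal T}\exp\Big(-\frac{|x|^2}2+\theta S(x)-\frac{\theta^2}2-\frac{(\theta-\Theta)^2}{2R^2}\Big),$$
$$\mu=N(0,\tfrac\kappa2I_n)\times N(0,I_{d-2n})\times\nu .$$
The Hessian of $\theta S$ has operator norm at most $\sqrt2/4$. So Assumption 1 holds with $\alpha=2/\kappa$, $\beta=2$ and $K\le2\ell\Theta+1$.

The score of $\nu$ is $-x+\vartheta(S(x))\nabla S(x)$. Here $\vartheta(y)$ is the mean of the discrete Gaussian on $\mathcal T$ with variance parameter $b$ and center $\Theta+b(y-\Theta)$. The function $\vartheta$ is increasing, takes values in $[0,2\Theta]$, and satisfies
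$$\vartheta(y)\le\Theta+b(y-\Theta)+1/n\qquad\text{for }y\ge\Theta/4.\tag{11}$$
Indeed, extending the lattice upward only increases the mean. Extending it downward then changes the mean by $e^{-\Omega(\Theta^2)}$. By Poisson summation, the mean on the full lattice is within $O(e^{-\ell^2})$ of the center.

### F.2 The Gaussian blocks

Assume $\mathbb E\,d_{TV}(\hat\mu,\mu)\le\epsilon\le c$, where $c\le1/100$ is small. Then $N\ge1$. By convexity, LMC started from $X_0\sim\mu$ ends within $\epsilon$ of $\mu$. Its variance in the second block is $1+h^2\sum_{j<N}(1-h)^{2j}$. Comparing the laws of the squared norm shows that, for small $c$,
$$h^2\sum_{j<N}(1-h)^{2j}\le n^{-1/2}.\tag{12}$$
In particular $h\le n^{-1/4}$.

Suppose $\alpha Nh\le10^{-3}$. In the first block, each coordinate of $X_N-X_0$ then has second moment at most $0.003/\alpha$. With probability at least $0.7$, this block of the output lies within $0.1\sqrt{n/\alpha}$ of that of a sample. The union of these $M$ balls has Gaussian mass at most $M(0.01e)^{n/2}=o(1)$, which is a contradiction. Combining with (12), we get
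$$Nh\ge\kappa/2000,\qquad h\lesssim n^{-1/2}.\tag{13}$$

Now suppose, for contradiction, that $N<\kappa^{4/3}d^{2/3}/(\epsilon\log^5d)$. Then $N\le n$. Put
$$\eta=h\omega^2,\quad\rho=1-h,\quad J=\lceil\ell^2/\eta\rceil,\quad\delta=10\epsilon/R^2,\quad a=3\Theta/\sqrt n .$$
By (13), $\eta R^2\gtrsim\epsilon\ell$. Using also $\kappa,1/\epsilon\le d^{1/20}$, we obtain
$$\delta\le\frac\eta5,\quad\eta\lesssim\frac1\Theta,\quad Jh\le\frac{2\ell^2}{\omega^2}=o(1),\quad\frac NJ\gtrsim R^2\ell^2,\quad\ell^5\sqrt{\frac\kappa n}=o(\delta).\tag{14}$$

### F.3 An equation for $S$ along the chain

Let $x^t$ be the third block at step $t$, with $x^0\sim\nu$. Write $S_t=S(x^t)$ and $\vartheta_t=\vartheta(S_t)$. Then
$$x_k^{t+1}=\rho x_k^t-h\omega\sqrt{2/n}\;\vartheta_t\sin(\omega x_k^t)+\sqrt{2h}\,Z_k^t .$$
Let $A_t(\xi)=\frac1n\sum_k\cos(\xi x_k^t)$, so that $S_t=\sqrt{2n}\,A_t(\omega)$. Let $D_t(\xi)$ be $A_t(\xi)$ minus its conditional mean given the past. By Gaussian concentration, $D_t(\xi)$ is conditionally sub-Gaussian with variance proxy $2h\xi^2/n$. Below, $\|\cdot\|$ is the $L_p$ norm with $p=\lceil\ell\rceil$.

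**High frequencies.** Integrating over the noise and expanding the cosine to first order gives
$$A_{t+1}(\xi)=e^{-h\xi^2}\Big[A_t(\rho\xi)+\frac{h\xi\omega\vartheta_t}{\sqrt{2n}}\big(A_t(\rho\xi-\omega)-A_t(\rho\xi+\omega)\big)+O((h\xi\omega a)^2)\Big]+D_{t+1}(\xi).$$
For $\xi\in[\omega/2,4\omega]$ and $j\le J$, let $c_j(\xi)=\exp(-h\xi^2\sum_{i<j}\rho^{2i})$, which is at most $e^{-\eta j/5}$. Iterating $J$ times gives, for $t\ge J$,
$$\begin{aligned}A_t(\xi)={}&\sum_{j<J}c_{j+1}(\xi)\frac{h\rho^j\xi\omega\,\vartheta_{t-1-j}}{\sqrt{2n}}\Big(A_{t-1-j}(\rho^{j+1}\xi-\omega)-A_{t-1-j}(\rho^{j+1}\xi+\omega)\Big)\\&+\sum_{j<J}c_j(\xi)D_{t-j}(\rho^j\xi)+O\big(\eta a^2+e^{-\ell^2/5}\big).\end{aligned}\tag{15}$$
The martingale sum has norm $O(\sqrt{\ell/n})$. Using $|A|\le1$ in (15) gives $\|A_t(\xi)\|\lesssim a$. Substituting this bound back into (15) gives
$$\|A_t(\xi)\|\lesssim a^2+\sqrt{\ell/n}\lesssim\sqrt{\ell/n}\qquad\text{for }\xi\in[1.9\omega,2\omega],\ t\ge2J.\tag{16}$$

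**Low frequencies.** Each component of $\nu$ is a product measure whose one-dimensional scores differ from $-x$ by at most $a\omega$. Synchronous coupling of the two Langevin diffusions therefore couples $x^0$ with $z^0\sim N(0,I_n)$ so that $|x_k^0-z_k^0|\le a\omega$ for all $k$.

Run LMC for the standard Gaussian from $z^0$ with the same noise. By induction, $|x_k^t-z_k^t|\le a\omega\le1/\omega$ for all $t$. The $z_k^t$ are i.i.d. centered Gaussians of variance $1+O(h)$. Moreover, $|\cos\xi x-\cos\xi z|\le\xi^2|x-z|\max(|x|,|z|)$. For $|\xi|\le2\ell^2/\omega$ this gives
$$\|A_t(\xi)-e^{-\xi^2/2}\|\lesssim\frac{\xi^2\sqrt\ell}\omega+\sqrt{\frac\ell n}+h\lesssim\ell^5\sqrt{\frac\kappa n}.\tag{17}$$

**The equation.** Write $c_j=c_j(\omega)$ and $u_j=\omega^2(1-\rho^j)$. Then $\ell^2/2\le u_J\le2\ell^2$. Insert (16) and (17) into (15) at $\xi=\omega$. For $t\ge3J$ we obtain
$$S_t=\sum_{j<J}k_j\vartheta_{t-1-j}+\mathcal N_t+e_t,\tag{18}$$
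where
$$k_j=\eta\rho^jc_{j+1}e^{-u_{j+1}^2/(2\omega^2)},\qquad\mathcal N_t=\sqrt{2n}\sum_{j<J}c_jD_{t-j}(\rho^j\omega),\qquad\|e_t\|\lesssim\Theta\ell^5\sqrt{\kappa/n}.$$
By (14), $\|e_t\|=o(\delta\Theta)$. Markov's inequality shows that $|e_t|\le\delta\Theta/4$ for all $3J\le t\le N$, with probability at least $1-n^{-9}$.

Summing the geometric series in $c_j$ gives
$$c_j\le e^{-\omega^2(1-\rho^{2j})/2}=e^{-u_j+u_j^2/(2\omega^2)}\le2e^{-u_j}.\tag{19}$$
Thus $k_j\le(u_{j+1}-u_j)e^{-u_{j+1}}$, where $u_{j+1}-u_j=\eta\rho^j\ge\eta/2$. Define the probability vector
$$q_j=\frac{e^{-u_j}-e^{-u_{j+1}}}{1-e^{-u_J}},\qquad0\le j<J.$$
Since $e^x-1\ge x(1+x/2)$ for $x\ge0$,
$$k_j\le\frac{q_j}{1+\eta/4}\le(1-\delta)q_j.\tag{20}$$
The factor $1-\delta$ is the discretization bias. We now show that it shifts $S_N$ by order $\delta R^2\Theta$.

### F.4 Comparison with a linear recursion

Let $\gamma=(1-\delta)b$, so that $1/(2R^2)\le1-\gamma\le1.1/R^2$. Set $y_t=2\Theta$ for $t<3J$, and
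$$y_t=\gamma\sum_{j<J}q_jy_{t-1-j}-\frac{\delta\Theta}2+\mathcal N_t\qquad\text{for }t\ge3J.$$

**Mean.** The fixed point $y_*=-\delta\Theta/(2(1-\gamma))$ lies in $[-\Theta/10,-4\epsilon\Theta]$. By induction, $0\le\mathbb Ey_t-y_*\le3\Theta\gamma^{\lfloor t/J\rfloor-2}$. By (14),
$$\mathbb Ey_N\le-(4-o(1))\epsilon\Theta.\tag{21}$$

**Fluctuations.** Let $U_m=0$ for $m<0$, $U_0=1$, and $U_m=\gamma\sum_jq_jU_{m-1-j}$ for $m>0$. Then $\sum_mU_m\le2R^2$ and
$$y_t-\mathbb Ey_t=\sum_{i=3J}^tU_{t-i}\,\mathcal N_i .$$
Group this sum by the time index of $D$. The increment at time $t-m$ is conditionally sub-Gaussian with variance proxy $O(\eta w_m^2)$, where $w_m=\sum_{j<J}U_{m-j}c_j$. We have $\sum_mw_m\lesssim R^2/\eta$.

To bound each $w_m$, consider the walk from $0$ that takes a step of length $j+1$ with probability $q_j$. It visits $m$ with probability at least $U_m$. Decomposing according to its last visit to $[0,m]$ gives
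$$\sum_{j<J}U_{m-j}\sum_{i\ge j}q_i\le1.$$
By (19), $c_j\le2\sum_{i\ge j}q_i+2e^{-u_J}$, so $w_m\le3$. Hence $y_t-\mathbb Ey_t$ is sub-Gaussian with variance proxy $O(R^2)$. Since $\Theta=R\ell^2$, we have $y_t\ge-3\Theta/4$ for all $t\le N$ with probability at least $1-n^{-9}$.

**Comparison.** On the two events above, we claim that $\vartheta_t\le\Theta+by_t+1/n$ for all $t\le N$. For $t<3J$ this holds because $\vartheta_t\le2\Theta$. For $t\ge3J$, the induction hypothesis, (18) and (20) give
$$S_t\le(1-\delta)\sum_{j<J}q_j\big(\Theta+by_{t-1-j}+1/n\big)+\mathcal N_t+\frac{\delta\Theta}4\le\Theta+y_t .$$
The claim at time $t$ then follows from (11) and the monotonicity of $\vartheta$.

Let $\varphi$ be $S-\Theta$ clipped to $[-\Theta,\Theta]$. We have shown that $\varphi(x^N)\le y_N$ with probability at least $1-2n^{-9}$. Since $\mathbb Ey_N^2\lesssim\Theta^2$, inequality (21) gives
$$\mathbb E\,\varphi(x^N)\le-(4-o(1))\epsilon\Theta.\tag{22}$$

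### F.5 The same statistic under the target

For $|z|\le1$ and $Z\sim N(0,1)$, the Fourier series of $e^{z\cos(\cdot)}$ gives
$$\log\mathbb E\,e^{z\cos(\omega Z)}=z^2/4+O\big(z^4+e^{-\omega^2/2}\big).$$
Since $\Theta^4/n=o(\epsilon)$, it follows that
$$\log\mathbb E_{N(0,I_n)}e^{\theta S}=\theta^2/2+o(\epsilon)\qquad\text{for }|\theta|\le3\Theta .$$

This has two consequences. First, the weights of $\nu$ are within a factor $1+o(\epsilon)$ of weights symmetric about $\Theta$. Second, component $\theta$ satisfies $\mathbb E\,e^{\pm(S-\theta)}=O(1)$, and hence $\mathbb E|S-\theta|=O(1)=o(\epsilon\Theta)$. Therefore $\mathbb E_\nu\varphi=o(\epsilon\Theta)$.

Since $|\varphi|\le\Theta$, comparison with (22) shows that the law of $x^N$ is at total variation distance at least $(2-o(1))\epsilon$ from $\nu$. This contradicts the assumed error bound $\epsilon$ and proves Theorem 2. ∎
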